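# Stability of Soft Bellman Residual Minimization under Partial Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent–ascent (SGDA) on the soft Bellman residual is known to be $O(1/n)$ argument stable, up to optimization error, when the empirical minimizer is unique. Uniqueness fails for wide networks, and it fails for tables once the data omit an action. We determine what happens in these cases. SGDA remains $O(1/n)$ stable at every iteration, with no optimization-error term, but the constant changes in kind. At temperature $\eta$, its worst-case value for full-batch updates is $e^{\Theta(1/\eta)}$. The lower bound holds in a deterministic four-state MDP, where the learned policy commits to whichever action was logged less often. Minibatches of size $B$ reduce the constant to $O(B/\eta^2)$. Finally, at one particular ratio of dual to primal stepsize and with a matched initialization, tabular SGDA is exactly soft Q-learning, and the constant stays bounded as $\eta\to0$.

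## 1 Introduction

Offline reinforcement learning fits a value function to logged transitions, and logs rarely contain every action at every state they reach. Bellman residual minimization (BRM) differentiates through the next-state value (Baird, 1995), so it also changes the values of actions that were never logged. The empirical Bellman equations leave these values undetermined (Fujimoto et al., 2022). The optimizer therefore selects them, and with them the policy.

Kang and Jang (2025) analyzed SGDA on the entropy-regularized, or soft, BRM objective under Polyak–Łojasiewicz (PL) conditions. They showed that replacing one of $n$ transitions moves the output by $O(1/n+T^{-1/2})$ after $T$ iterations. Their proof compares each run with *the* empirical minimizer, which their quadratic-growth condition makes unique. When the residual Jacobian has full row rank, however, the minimizers form a manifold whose dimension is the number of parameters minus the number of logged pairs. Their own experiment has at least 64 parameters for 15 pairs, and it still displays the $1/n$ rate. This leads to our question:

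<p align="center"><i>When the data do not determine the solution of soft BRM, how much can one transition change the solution that SGDA selects?</i></p>

**Contributions.** The answer depends on the temperature $\eta$, the batch size $B$, and the ratio $\kappa$ of dual to primal stepsize. Table 1 compares it with earlier bounds, and Appendix C discusses related work.

1. For smooth parametrizations with nondegenerate tangent kernels, we bound the joint primal–dual stability by $\frac Cn\min\{e^{C/\eta},B/\eta^2\}$ for all $T$ (Theorem 1). Neither solution needs to be unique.
2. The exponential is necessary. In one fixed tabular MDP, full-batch stability is at least $c\min\{1,e^{c/\eta}/n\}$ for every $\kappa\ge\beta^{-2}+4$, where $\beta$ is the discount factor (Theorem 2). Small batches are thus exponentially more stable than full batches on a PL objective.
3. At $\kappa=\beta^{-2}$, a matched initialization turns tabular SGDA into soft Q-learning, and the dependence on $1/\eta$ disappears (Theorem 3).

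**Technical Sketch.** Two coupled runs converge to different solutions, so their distance does not contract. We split it into the difference of the residuals, which contracts, and a component along the solution manifold. The replaced transition barely affects the second component near a solution. A time-dependent weight on the first component makes its cost summable. An exponential factor in the potential absorbs the curvature of the softmax.

**Table 1:** Stability bounds. The row for Theorem 1 uses an initial stepsize of order $\eta$.

| Work | Setting | Key assumptions | Bound |
|---|---|---|---|
| Charles and Papailiopoulos (2018) | minimization | PL, projection assumption on minimizers | $O(1/n)$ + optimization error |
| Zhu et al. (2023) | SGD | strong convexity, or dissipativity with added noise | $O(1/n)$, all $T$ |
| Kang and Jang (2025) | soft BRM | PL–PL, unique minimizer | $O(1/n+T^{-1/2})$ |
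| **Theorem 1** | soft BRM | tangent-kernel bounds, three derivatives | $\frac Cn\min\{e^{C/\eta},B/\eta^2\}$, all $T$ |
| **Theorem 2** | soft BRM | four states, full batch | at least $c\min\{1,e^{c/\eta}/n\}$ |

## 2 Setup and Backgrounds

**Markov Decision Process.** We have states $\mathcal S$, a finite action set $\mathcal A$, a reward $r$, a discount $\beta\in(0,1)$ and a temperature $\eta\in(0,1]$. A function $Q$ defines
$$V_Q(s)=\eta\log\sum_a e^{Q(s,a)/\eta},\qquad \pi_Q(a\mid s)=e^{(Q(s,a)-V_Q(s))/\eta}.$$
A dataset $\mathcal D$ consists of $n$ transitions $z=(x,s')$ with $x=(s,a)$. Let $\mathcal X$ be the set of logged pairs and $\mu(x)$ their empirical frequencies. The actions available at $s'$ need not be logged.

### 2.1 Bellman Residual Minimization

The bi-conjugate objective (Antos et al., 2008; Dai et al., 2018; Kang et al., 2025) uses a value model $Q_w$ and an auxiliary model $\zeta_v$. With $\theta=(w,v)$, put
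$$h(x)=r(x)+\beta\zeta_v(x)-Q_w(x),\qquad \epsilon(z)=\beta\big(V_{Q_w}(s')-\zeta_v(x)\big).$$
Then $h+\epsilon$ is the temporal-difference error. The per-sample objective is $f=\frac12(h+\epsilon)^2-\frac12\epsilon^2$, which is half that of Kang and Jang.

Let $\bar\epsilon(x)$ be the average of $\epsilon$ over the transitions starting at $x$. Define the residual vector
$$y=(y^1,y^2)=\big(\sqrt\mu\,(h+\bar\epsilon),\ \sqrt\mu\,\bar\epsilon\big)\in\mathbb R^{\mathcal X}\times\mathbb R^{\mathcal X}.$$
The empirical objective is $\frac12\|y^1\|^2-\frac12\|y^2\|^2$, and $y^1$ does not depend on $v$. We write $A=\partial_wy^1$, $M=\partial_wy^2$ and $Z=-\partial_vy^2$.

### 2.2 Stochastic Gradient Descent–Ascent Algorithm (SGDA)

At step $t$, SGDA draws a fresh uniform batch $I_t$ of $B\le n$ indices, with or without replacement. It sets $\theta_{t+1}=\theta_t+\frac{\alpha_t}B\sum_{j\in I_t}g(\theta_t;z_j)$, where $g=(-\nabla_wf,\kappa\nabla_vf)$. Explicitly,
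$$g(\theta;z)=\epsilon(z)\big(\nabla Q_w(x),\ \kappa\beta\nabla\zeta_v(x)\big)+h(x)\big(\nabla Q_w(x)-\beta\nabla V_{Q_w}(s'),\ 0\big).\tag{1}$$
*Full batch* means $I_t=[n]$.

## 3 Stability for Bellman Residual Minimization

**Notations.** A neighbor $\mathcal D'=\mathcal D^{(i)}$ replaces $z_i$ by another transition. The runs $\theta_t$ on $\mathcal D$ and $\theta_t'$ on $\mathcal D'$ share their initialization and batch indices.

**Definition 1 (On-average argument stability).** Set $\varepsilon_T(\mathcal D)=\frac1n\sum_i\mathbb E\|\theta_T(\mathcal D)-\theta_T(\mathcal D^{(i)})\|$. The expectation is over the batches and the replacement.

### 3.1 Stability without Uniqueness

Fix neighbors $\mathcal D,\mathcal D'$. Let $\Omega$ and $\Omega^+$ be the closed balls of radii $R$ and $R+1$ around $\theta_0$.

- **(C1) Logged pairs.** Both datasets have the same set $\mathcal X$, with all frequencies at least $\mu_{\min}$.
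- **(C2) Smoothness.** On $\Omega^+$, the values $r(x)$, $Q_w(s,a)$, $\zeta_v(x)$ and their first three parameter derivatives have norm at most $K$.
- **(C3) Tangent kernels.** On $\Omega^+$, both datasets satisfy $AA^\top\succeq\lambda I$ and $\kappa ZZ^\top-MM^\top\succeq\lambda I$.

Condition (C3) is the tangent-kernel form of the primal and inner PL conditions, with $\kappa$ large enough. For tables it holds everywhere once $\kappa\ge2/\mu_{\min}$, whatever pairs are missing (Appendix B).

In Theorem 1 and its proof, $c,C,C_0$ denote positive constants depending only on $K,\lambda,\mu_{\min},\kappa,R,|\mathcal A|$ and the number $c_1$ below. They do not depend on $n,T,B,\eta,c_2$ or the number of parameters.

- **(S1) Stepsizes.** $\alpha_t=c_1/(c_2+t)$, with $c_1\ge14/\lambda$ and $c_2\ge C_0/\eta$ for a sufficiently large $C_0$.

Let $\mathcal E_T$ be the event that both runs stay in $\Omega$ through time $T$.

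**Theorem 1 (Time-uniform stability).** *Under (C1)–(C3) and (S1), for every $T$,*
$$\mathbb E\big[\|\theta_T-\theta_T'\|\,\mathbf 1_{\mathcal E_T}\big]\le\frac Cn\min\Big\{e^{C/\eta},\ \frac{Bc_2}{\eta}\Big\}.$$

*Proof sketch.* Proposition 7 shows that, from any time $t_0$ with $\alpha_{t_0}\lesssim1/b$, the expected distance is amplified by at most $C\exp(bY_{t_0}^2+C/(b\eta^2))$. Here $Y_t$ is the size of the residuals. Taking $t_0=0$ and $b=1/\eta$ gives the first bound. By time $t_0\approx c_2/\eta$ the residuals are $O(\eta)$, so $b=1/\eta^2$ gives constant amplification. The replaced transition is drawn before that time with probability at most $Bt_0/n$. The full proof is in Appendix A.2.

**Remark 3.1 (Confinement).** Kang and Jang assume almost-sure confinement, under which the indicator can be dropped. Proposition 8 proves $\mathbb P(\mathcal E_\infty)\ge1-5e^{-cc_2}$ for an explicit radius $R$. For tables that radius is always admissible. The bound then holds for $\mathbb E\min\{1,\|\theta_T-\theta_T'\|\}$ without the indicator, provided $c_2\ge C\log n$ or the batch is full.

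### 3.2 The Exponential Is Necessary

Take states $\{o,s,s_1,s_2\}$ and actions $\{1,2\}$. The data contain three deterministic transitions, each with reward $-1$:
$$z^0=((o,1),s),\qquad z^1=((s,1),s_1),\qquad z^2=((s,2),s_2).$$
Their frequencies are $\mu_0,\mu_1,\mu_2$, and replacements are uniform over the three. No action is logged at $s_1$ or $s_2$, as happens when trajectories are cut off.

Both models are tables. Initially $Q\equiv0$, and either $\zeta\equiv0$ or $\zeta\equiv1/\beta$. Define the noise level $\varsigma=\kappa(\sum_t\alpha_t^2/B)^{1/2}$, with $\varsigma=0$ for full batch.

**Theorem 2 (Lower bound).** *There are $c,C,\eta_0>0$, depending only on $\beta$, with the following property. Suppose*
$$\kappa\ge\beta^{-2}+4,\quad \eta\le\eta_0,\quad \varsigma\le\eta_0\eta,\quad 0<\alpha_t\le\min\{\eta,\tfrac1{2\kappa}\},\quad \sum_{t<T}\alpha_t\ge3,\quad n\ge C.$$
*Then all iterates have norm at most $C$, and the following hold.*

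*(a) If $\mu_0\ge\frac14$ and $\mu_2-\mu_1\ge\delta_*:=\max\{e^{-c/\eta},C\varsigma/\eta\}$, then $Q_T(s,1)-Q_T(s,2)\ge c$ with probability at least $0.9$.*

*(b) There is a dataset whose frequencies, and those of its neighbors, are at least $\frac14$, and for which*
$$\varepsilon_T(\mathcal D)\ge\frac cn\min\{n,\ e^{c/\eta},\ \eta/\varsigma\}.$$

*(c) For full batch, i.i.d. uniform data and $n\le e^{c/\eta}$, we have $\mathbb E\,\varepsilon_T(\mathcal D)\ge c/\sqrt n$.*

*Proof sketch.* BRM reduces the residual at $o$ partly by raising $V_Q(s)$, and the softmax directs this increase to the leading action. Each action at $s$ is also pulled down at a rate proportional to its frequency. The rarer action therefore takes the lead, and the lead grows exponentially at a rate of order $1/\eta$. The unlogged values at $s_1,s_2$ adjust to this outcome and make it permanent. The full proof is in Appendix A.3.

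**Remark 3.2 (Sharpness).** Theorem 1 applies to this example, without the indicator, for any fixed $\kappa\ge\max\{8,\beta^{-2}+4\}$. Take $c_2\asymp1/\eta$, and let $\varepsilon^*$ be the supremum of $\varepsilon_T(\mathcal D)$ over $T$ and over datasets with the frequency bounds in (b). For small $\eta$, the two theorems give
$$\varepsilon^*\asymp\min\{1,e^{\Theta(1/\eta)}/n\}\ \text{ for full batch},\qquad \log(n\varepsilon^*)\asymp\min\{1/\eta,\log B\}\ \text{ for }B\ge\eta^{-2}.$$
For $B=1$, in contrast, $n\varepsilon^*=O(\eta^{-2})$.

The PL constants of the example are independent of $\eta$, and its smoothness constant is $O(1/\eta)$. A stability constant polynomial in these quantities, as Kang and Jang obtain, is therefore impossible without uniqueness.

### 3.3 A Ratio that Removes the Temperature

**Theorem 3 (SGDA as soft Q-learning).** *Let both models be tables and assume (C1). Take $\kappa=\beta^{-2}$, $\alpha_t\in(0,1]$, and $\zeta_0=(Q_0-r)/\beta$ on $\mathcal X$. For every sequence of batches, the iterates $Q_t$ are those of minibatch soft Q-learning. Moreover, for all $T$ and $B$,*
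$$\mathbb E\|Q_T-Q_T'\|_\infty\le\frac{22\,\bar Q\log(4/\mu_{\min})}{(1-\beta)\,\mu_{\min}\,n},\qquad \bar Q=\max\Big\{\|Q_0\|_\infty,\frac{\|r\|_\infty+\eta\log|\mathcal A|}{1-\beta}\Big\}.$$

The proof is in Appendix A.4. The matched initialization is the choice $\zeta\equiv1/\beta$ in Theorem 2. From the same starting point, then, increasing $\kappa$ by four turns a bounded constant into an exponential one.

## 4 Conclusion and Limitations

The $1/n$ stability of soft BRM survives partial coverage and overparameterization. What uniqueness provides is a polynomial constant. Without it, a single transition can reverse the full-batch policy until $n$ is exponential in $1/\eta$.

**Limitations and future work.** Theorem 1 uses the structure of the BRM objective, three derivatives and a fixed finite set of logged pairs. It is not a theorem about arbitrary PL–PL games. We do not match the constants in the exponents or the exact power of $B$, and Theorem 2 leaves out $\beta^{-2}<\kappa<\beta^{-2}+4$. Finally, stability does not make the selected policy good: small batches can let the shared random seed make the selection.

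# Appendix

## A Technical Proofs

### A.1 Supporting Lemmas for Theorem 1

Put $\Lambda=1/\eta$. By the choice of $C_0$, we may take $\alpha_0\Lambda$ below any fixed constant. In particular, a step from $\Omega$ stays in $\Omega^+$. Define
$$J=\partial_\theta y=\begin{pmatrix}A&0\\M&-Z\end{pmatrix},\qquad N=\begin{pmatrix}A^\top&-M^\top\\0&-\kappa Z^\top\end{pmatrix},$$
and set $H=JN$, $S=NH^{-1}$ and $\Pi=I-SJ$.

**Lemma 4 (Geometry).** *The following hold on $\Omega^+$.*

1. *The dataset average of $g$ is $-Ny$. Also $H+H^\top\succeq2\lambda I$ and $\Pi N=0$.*
2. *$\|\Pi g(\theta;z)\|\le C\|y\|$ for every transition $z$ starting in $\mathcal X$.*
3. *$\|y\|\le C$, and for $j\le2$ the $j$-th derivatives of $g,J,N,H,S,\Pi$ have norm at most $C\Lambda^j$.*
4. *At fixed $\theta$, replacing $\mathcal D$ by $\mathcal D'$ changes $y,J,N,H,S,\Pi$ by at most $C/n$, and $\partial J$ by at most $C\Lambda/n$.*

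*Proof.* Differentiating $\frac12\|y^1\|^2-\frac12\|y^2\|^2$ gives the average field. The off-diagonal blocks of $H$ are $-AM^\top$ and $MA^\top$, so they cancel in $H+H^\top$. The diagonal blocks are the two matrices in (C3). Hence $\|H^{-1}\|\le1/\lambda$, and $\Pi N=N-NH^{-1}H=0$.

Let $1_x$ be a coordinate vector. Since $y^1-y^2=\sqrt\mu\,h$,
$$N(1_x,1_x)=-\sqrt{\mu(x)}\,\big(\nabla Q_w(x),\kappa\beta\nabla\zeta_v(x)\big).$$
Thus $\Pi$ annihilates the first term of (1). The second term has norm at most $C|h(x)|\le C\|y\|$.

The $j$-th derivative of $Q\mapsto V_Q(s)$ is $\Lambda^{j-1}$ times a joint cumulant under $\pi_Q(\cdot\mid s)$. Part 3 follows from (C2), the chain rule and the bound on $H^{-1}$. For part 4, each coordinate of $y$ is $\mu(x)^{-1/2}n^{-1}$ times a sum of per-sample terms, and $\mu(x)\ge\mu_{\min}$. ∎

From now on, unprimed quantities are evaluated at $(\theta_t,\mathcal D)$ and primed ones at $(\theta_t',\mathcal D')$. A subscript $+$ denotes time $t+1$, $\alpha=\alpha_t$, and $\mathbb E_t$ conditions on the first $t$ batches. Set
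$$d=\theta-\theta',\qquad \nu=y-y',\qquad \xi=d-S\nu,$$
$$\rho=\|\xi\|+\|\nu\|+\tfrac1n,\qquad Y^2=\|y\|^2+\|y'\|^2.$$
Lemma 4 gives $\rho\asymp\|d\|+1/n$. Let $m$ be the fraction of $I_t$ equal to the replaced index, so that $\mathbb E_tm=1/n$.

**Lemma 5 (Coupled one-step bounds).** *On $\mathcal E_t$, write $\xi_+=\xi+u^\xi$ and $\nu_+=(I-\alpha H')\nu+u^\nu$. Then*
$$\|\mathbb E_tu^\xi\|+\|\mathbb E_tu^\nu\|\le C(\alpha\Lambda Y+\alpha^2\Lambda^2)\rho,$$
$$\|u^\nu\|\le C\alpha(\Lambda\rho+m),\qquad \|u^\xi\|\le C\alpha\big(\Lambda\rho+(Y+\alpha\Lambda)m\big).$$

*Proof.* Let $g,g'$ be the two batch fields, and let $\tilde g$ be the batch field of $\mathcal D'$ evaluated at $\theta_t$. Lemma 4 gives
$$\|g-\tilde g\|\le Cm,\qquad \|\Pi(g-\tilde g)\|\le CmY,\qquad \|\tilde g-g'\|\le C\Lambda\rho.$$
Each of $J,H,S,\Pi$ differs from its primed version by at most $C\Lambda\rho$.

Taylor's formula gives $\nu_+=\nu+\alpha(Jg-J'g')+\mathrm{rem}$. Here $\mathrm{rem}$ is the difference between $\alpha^2\int_0^1(1-l)\,\partial J(\theta+l\alpha g)[g,g]\,dl$ and its primed version. Consequently,
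$$\|\mathrm{rem}\|\le C\alpha^2\big(\Lambda\|g-g'\|+\Lambda^2(\|d\|+\alpha\|g-g'\|)+\Lambda/n\big)\le C\alpha^2(\Lambda^2\rho+\Lambda m).$$
Since $\mathbb E_tu^\nu=\alpha(H'-H)y+\mathbb E_t\mathrm{rem}$, both claims about $u^\nu$ follow.

Next, direct substitution gives
$$u^\xi=\alpha(\Pi g-\Pi'g')+\alpha(S-S')J'g'-(S_+-S)\nu-\big[S\,\mathrm{rem}+(S_+-S)(\nu_+-\nu)\big].$$
We bound the four terms in order.

- The first has norm at most $C\alpha(\Lambda\rho+mY)$. Its mean is zero because $\Pi N=\Pi'N'=0$.
- The second has norm at most $C\alpha\Lambda\rho$. Its mean $-\alpha(S-S')H'y'$ has norm at most $C\alpha\Lambda Y\rho$.
- For the third, $\|S_+-S\|\le C\alpha\Lambda$. Taylor's formula gives $\|\mathbb E_t(S_+-S)\|\le C(\alpha\Lambda Y+\alpha^2\Lambda^2)$.
- The bracket has norm at most $C\alpha^2(\Lambda^2\rho+\Lambda m)$.

Adding these bounds and using $\mathbb E_tm\le\rho$ proves the lemma. ∎

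**Lemma 6 (Exponential weight).** *There is a constant $c_0\in(0,1]$ with the following property. Let $a_t>0$ be deterministic and proportional to $\alpha_t^{-p}$ for some $p\in[0,3]$. Suppose $a_t\alpha_t\le c_0$, and put $\Gamma=a_{t+1}Y_+^2-a_tY^2$. Then, on $\mathcal E_t$,*
$$|e^\Gamma-1|\le C(Y+\alpha),\qquad \mathbb E_te^\Gamma\le1-\tfrac\lambda2a_t\alpha Y^2+Ca_t\alpha^2(1+\alpha\Lambda^2).$$

*Proof.* The increment of $(y,y')$ has norm at most $C\alpha$ and mean $-\alpha(Hy,H'y')+O(\alpha^2\Lambda)$. Hence
$$\mathbb E_tY_+^2\le(1-2\lambda\alpha)Y^2+C\alpha^2(\Lambda Y+1)\le(1-\tfrac32\lambda\alpha)Y^2+C\alpha^2(1+\alpha\Lambda^2).$$
By (S1), $1\le a_{t+1}/a_t\le(1+\alpha/c_1)^3\le1+\lambda\alpha/2$. Therefore
$$\mathbb E_t\Gamma\le-\lambda a_t\alpha Y^2+Ca_t\alpha^2(1+\alpha\Lambda^2),\qquad |\Gamma|\le Ca_t\alpha(Y+\alpha).$$
For small $c_0$ we get $|\Gamma|\le1$ and $\Gamma^2\le\frac\lambda2a_t\alpha Y^2+a_t\alpha^2$. Now use $e^\Gamma\le1+\Gamma+\Gamma^2$. ∎

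### A.2 Proof of Theorem 1

**Proposition 7 (Amplification after time $t_0$).** *Let $t_0\le T$ and $0<b\le c_0/\alpha_{t_0}$. On $\mathcal E_{t_0}$,*
$$\mathbb E_{t_0}\big[\|d_T\|\mathbf 1_{\mathcal E_T}\big]\le C\big(\|d_{t_0}\|+\tfrac1n\big)\exp\big(bY_{t_0}^2+C\Lambda^2/b\big).$$

*Proof.* Define the deterministic weights
$$\vartheta_t=(\alpha_t/\alpha_{t_0})^{1/4},\qquad a_t=b\vartheta_t^{-3},\qquad \omega_t=\vartheta_t+\prod_{l=t}^{T-1}(1-\lambda\alpha_l/2).$$
They satisfy $a_t\alpha_t\le c_0\vartheta_t$, $\omega_t\le2$, $\omega_{t+1}\ge\vartheta_t/2$, $(1-\lambda\alpha_t/2)\omega_{t+1}\le\omega_t$ and $\omega_T\ge1$. Comparison with an integral and telescoping give
$$\sum_{t\ge t_0}\alpha_t\vartheta_t\le5c_1,\qquad \sum_{t=t_0}^{T-1}\alpha_t\omega_{t+1}\le5c_1+2/\lambda.\tag{2}$$
Our Lyapunov potential is
$$\Psi_t=W_t\exp(a_tY_t^2),\qquad W_t=\|(\xi_t,\ \omega_t\nu_t,\ 1/n)\|.$$

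Fix $t$, work on $\mathcal E_t$, and abbreviate $\omega=\omega_{t+1}$. Then $W_+=\|X+U\|$, where
$$X=\big(\xi,\ \omega(I-\alpha H')\nu,\ 1/n\big),\qquad U=(u^\xi,\ \omega u^\nu,\ 0).$$
For small $\alpha$, Lemma 4 gives $\frac12\|\nu\|\le\|(I-\alpha H')\nu\|\le(1-\lambda\alpha/2)\|\nu\|$. It follows that $1/n\le\|X\|\le W_t$ and $\rho\le C\|X\|/\omega$. Put
$$\gamma=\alpha\Lambda Y/\omega+\alpha^2\Lambda^2/\omega^2+\alpha\omega.$$

By Lemma 5, $\|\mathbb E_tU\|\le C\gamma\|X\|$. The same lemma and radial truncation give a decomposition $U=U_1+U_2$ with
$$\|U_1\|\le C\alpha\Lambda\|X\|/\omega,\qquad \|U_2\|\le C\alpha(Y+\alpha\Lambda+\omega)m.$$
In particular, $\mathbb E_t\|U_2\|\le C\gamma\|X\|$. Concavity of the square root gives
$$\|X+U_1\|\le\|X\|+\frac{\langle X,U_1\rangle}{\|X\|}+\frac{\|U_1\|^2}{2\|X\|},$$
so $\mathbb E_tW_+\le(1+C\gamma)\|X\|$. Lemma 6 also gives $\mathbb E_t[\|U\|\,|e^\Gamma-1|]\le C\gamma\|X\|$.

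Since $W_+e^\Gamma\le W_++\|X\|(e^\Gamma-1)+\|U\|\,|e^\Gamma-1|$, we obtain
$$\mathbb E_t[W_+e^\Gamma]\le\|X\|\Big(1+C\gamma-\tfrac\lambda2a_t\alpha Y^2+Ca_t\alpha^2(1+\alpha\Lambda^2)\Big).$$
Completing the square bounds the two terms containing $Y$ by $C\alpha\Lambda^2/(a_t\omega^2)$. Because $\alpha\le1/a_t$, the same quantity bounds the terms containing $\Lambda^2$. Finally, $1/(a_t\omega^2)\le4\vartheta_t/b$ and $a_t\alpha^2\le\alpha\vartheta_t$. Hence
$$\mathbb E_t[\Psi_{t+1}\mathbf 1_{\mathcal E_{t+1}}]\le\Big(1+C\alpha_t\big[(1+\Lambda^2/b)\vartheta_t+\omega_{t+1}\big]\Big)\Psi_t\mathbf 1_{\mathcal E_t}.$$
Iterate this using (2). The claim follows from $\|d_T\|\le CW_T$ and $W_{t_0}\le C(\|d_{t_0}\|+1/n)$. ∎

*Proof of Theorem 1.* Proposition 7 with $t_0=0$ and $b=\Lambda$ gives the bound $Ce^{C/\eta}/n$.

For the second bound, let $t_0=\lceil c_2\Lambda\rceil$. Then $\alpha_{t_0}\le c_1/t_0\le\eta\alpha_0\le c_0\eta^2$. The replaced index occurs in the first $t_0$ batches with probability at most $Bt_0/n$. This event contributes at most $2RBt_0/n$.

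On its complement, $d_t=0$ for all $t\le t_0$. If $T>t_0$, Proposition 7 with $b=\Lambda^2$ bounds the remaining contribution by
$$\frac Cn\,\mathbb E\big[\exp(\Lambda^2Y_{t_0}^2)\mathbf 1_{\mathcal E_{t_0}}\big].$$
Apply Lemma 6 for $t<t_0$ with $a_t=\Lambda^2(\alpha_{t_0}/\alpha_t)^3$. Here $a_0\le1$, $a_t\alpha_t\le c_0$ and $a_t\alpha_t^2(1+\alpha_t\Lambda^2)\le2\alpha_{t_0}$. The last expectation is therefore at most $\exp(Y_0^2+Ct_0\alpha_{t_0})\le C$. ∎

**Proposition 8 (Confinement).** *Let $\bar N$ bound $\|N\|$ on $\Omega$ for both datasets. If $R\ge1+5c_1\bar N(Y_0+2)$, then $\mathbb P(\mathcal E_\infty)\ge1-5e^{-cc_2}$.*

*Proof.* Stop both runs when either first leaves $\Omega$. Use the weights of Proposition 7 with $t_0=0$ and $b=c_0/\alpha_0$. By (2), the error terms in Lemma 6 sum to at most $C(1+\alpha_0\Lambda^2)$, which is at most $b$ for large $C_0$.

The maximal inequality for nonnegative supermartingales now shows that, with probability at least $1-e^{-b}$, we have $a_tY_t^2\le b(Y_0^2+2)$ up to the stopping time. On this event $Y_t\le(Y_0+2)\vartheta_t$. By (2), the mean increments of either run have total length at most $R-1$.

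A Hilbert-space martingale started at zero, with increments bounded by $b_t$, ever reaches norm $1$ with probability at most $2\exp(-1/(2\sum_tb_t^2))$ (Pinelis, 1994, Theorem 3.5). Apply this to the noise of each run, with $b_t=C\alpha_t$. Outside these exceptional events, neither run can leave $\Omega$. ∎

### A.3 Proof of Theorem 2

Notation introduced here is local to this subsection, and constants depend only on $\beta$. Vector inequalities are entrywise. Put $k=\kappa\beta^2\ge1+4\beta^2$ and $\tau_t=\sum_{l<t}\alpha_l$.

**Step 1 (positivity).** Let $\sigma_t^j$ be $\alpha_t$ times the fraction of the batch equal to $z^j$. For that transition, set
$$\mathbf p^j=(p^j,q^j)=(-h,\ -h-2\epsilon).$$
All three vectors start at the same point $\mathbf p_*$, which is $(1,1-2\beta\eta\log2)$ or $(0,2-2\beta\eta\log2)$. Thus $\mathbf p_*\ge0$ and $1\le\mathbf 1^\top\mathbf p_*\le2$.

Write $Q^j=Q(s,j)$, $\pi^j=\pi_Q(j\mid s)$, $V=V_Q(s)$ and $u=\beta\sigma^0p^0$. Define
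$$L_\gamma=\frac12\begin{pmatrix}k+1&1-k\\1-k+2\gamma&k+1\end{pmatrix},\qquad L=L_{\beta^2}.$$
The two entries of $Q(s_j,\cdot)$ stay equal, and each increases by $\beta\sigma^jp^j/2$ per step. Substituting into (1) gives, for $j=1,2$,
$$Q^j_+=Q^j-\tfrac12\sigma^j\mathbf 1^\top\mathbf p^j+u\pi^j,\qquad \mathbf p^j_+=(I-\sigma^jL)\mathbf p^j+u\pi^j\mathbf 1,\tag{3}$$
$$\mathbf p^0_+=(I-\sigma^0L_0)\mathbf p^0-2\beta(V_+-V)\,(0,1).\tag{4}$$

For $0\le\gamma\le2\beta^2$ and $0\le\sigma\le\alpha_t$, the matrix $I-\sigma L_\gamma$ is nonnegative. Since $\mathbf 1^\top L_\gamma=(1+\gamma,1)$, it also satisfies
$$e^{-6\sigma}\mathbf 1^\top\le\mathbf 1^\top(I-\sigma L_\gamma)\le\mathbf 1^\top.\tag{5}$$
If all $\mathbf p^j\ge0$, then (3) gives $V_+-V\le u$, and (4) gives
$$\mathbf p^0_+\ge(I-\sigma^0L_{2\beta^2})\mathbf p^0.\tag{6}$$
By induction, $\mathbf p_t^j\ge0$ and $u_t\ge0$ for every sequence of batches.

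**Step 2 (boundedness).** Let
$$\ell=\frac{(k-\beta^2,\ k)}{2k+\beta^2(k-1)},\qquad \chi=1-\ell^\top\mathbf 1\ge\beta^2/3.$$
Then $0\le\ell\le\frac12\mathbf 1$ and $\ell^\top L=\frac12\mathbf 1^\top$. Hence (3) yields
$$Q_t^j=\ell^\top(\mathbf p_t^j-\mathbf p_*)+\chi\sum_{l<t}u_l\pi_l^j.\tag{7}$$
In particular, $Q_t^j\ge-1$ and $V_t\ge V_0-1$.

The quantity $\psi=((k+1)p^0+(k-1)q^0)/(2k)$ is initially at most $1$. By (4),
$$\psi_+=\psi-\sigma^0p^0-\beta\tfrac{k-1}k(V_+-V).$$
Summing gives $\psi_t+\sum_{l<t}\sigma_l^0p_l^0\le2$. Therefore $\mathbf p^0$ is bounded, and
$$\sum_tu_t\le2,\qquad u_t\le4\alpha_t.\tag{8}$$
By (3) and (5), $Q^j\le2$ and $\mathbf 1^\top\mathbf p^j\le6$ for $j=1,2$. The definitions of $h$ and $\epsilon$ then bound every other parameter that moves.

**Step 3 (an inequality for the action gap).** Assume the hypotheses of (a), and let $\delta=\mu_2-\mu_1$ and $\Delta=Q^1-Q^2$. Put
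$$G^j_{l,t}=\prod_{i=l}^{t-1}(I-\sigma_i^jL),\qquad \bar G^\mu_{l,t}=\prod_{i=l}^{t-1}(I-\alpha_i\mu L).$$
Solve (3) and substitute into (7). Since $\pi^1-\pi^2=\tanh(\Delta/2\eta)$,
$$\begin{aligned}\Delta_t={}&\ell^\top(G^1_{0,t}-G^2_{0,t})\mathbf p_*+\sum_{l<t}u_l\pi_l^2\,\ell^\top(G^1_{l+1,t}-G^2_{l+1,t})\mathbf 1\\&+\sum_{l<t}u_l\big(\chi+\ell^\top G^1_{l+1,t}\mathbf 1\big)\tanh(\Delta_l/2\eta).\end{aligned}\tag{9}$$
The factor $\chi+\ell^\top G^1_{l+1,t}\mathbf 1$ lies in $[\chi,1]$, because $\ell^\top(I-\sigma L)\le\ell^\top$.

The eigenvalues of $L$ lie in $[1,k]$. Its eigenvectors $(1,\pm\sqrt{1-2\beta^2/(k-1)})$ form a matrix of condition number at most $\sqrt2$. For each eigenvalue $\lambda_*$, the product
$$\prod_{l<t}\frac{1-\sigma_l^j\lambda_*}{1-\alpha_l\mu_j\lambda_*}$$
has independent mean-one factors, of variance at most $\kappa^2\alpha_l^2/B$. It is thus a martingale with variance at most $e^{\varsigma^2}-1$. Apply Doob's inequality to these four martingales and to $\sum_{l<t}(\sigma_l^0-\alpha_l\mu_0)$. With probability at least $0.9$, for all $l\le t$ and $j=1,2$,
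$$\|G^j_{l,t}-\bar G^{\mu_j}_{l,t}\|\le C\varsigma,\qquad \Big|\sum_{i=l}^{t-1}(\sigma_i^0-\alpha_i\mu_0)\Big|\le C\varsigma.\tag{10}$$
For full batch, both left sides vanish. We work on the event (10).

For $\mathbf p\ge0$, differentiation gives
$$-\partial_\mu\,\ell^\top\bar G^\mu_{l,t}\mathbf p=\frac12\sum_{i=l}^{t-1}\alpha_i\,\mathbf 1^\top\prod_{l\le i'<t,\ i'\ne i}(I-\alpha_{i'}\mu L)\,\mathbf p\ge0.$$
By (5), this is at least $\frac12\tau_te^{-6\tau_t}$ when $l=0$ and $\mathbf p=\mathbf p_*$. Combining this with (8)–(10) gives
$$\Delta_t\ge\tfrac\delta2\tau_te^{-6\tau_t}+\chi\Sigma_t^+-\Sigma_t^-.\tag{11}$$
Here, with $\Delta^\pm$ the positive and negative parts of $\Delta$,
$$\Sigma_t^+=\sum_{l<t}u_l\tanh\frac{\Delta_l^+}{2\eta},\qquad \Sigma_t^-=C\varsigma+\sum_{l<t}u_l\tanh\frac{\Delta_l^-}{2\eta}.$$

**Step 4 (amplification).** By (11), $\Delta_t^-\le\Sigma_t^-$. So (8) gives $\Sigma_{t+1}^-\le(1+2\alpha_t/\eta)\Sigma_t^-$.

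Let $c'=e^{-24}/4$. At the first time with $\tau_t\ge\eta$, we have $\tau_t\le2\eta$ and hence $\Sigma_t^-\le e^4C\varsigma\le c'\delta\eta$. The last inequality holds when the constant in $\delta_*$ is large enough. Induction in (11) now shows that $\Sigma^-$ stays constant and
$$\Delta_t\ge c'\delta\tau_t+\chi\Sigma_t^+>0\qquad\text{while }\eta\le\tau_t\le4.\tag{12}$$

By (10), the sum of $\sigma_t^0$ over each window $\tau_t\in[j,j+1)$, $j=0,1,2$, is at least $1/8$. By (5) and (6), $p^0+q^0\ge e^{-24}$ while $\tau_t\le4$. The first row of (4) reads
$$p^0_+=(1-k\sigma^0)p^0+\tfrac{k-1}2\sigma^0(p^0+q^0).$$
Therefore $p_t^0\ge\frac{k-1}{2k}e^{-24}(1-e^{-1/8})$ while $1\le\tau_t\le4$.

Set $\Theta_t=c'\delta+\chi\Sigma_t^+$. In the same range, (12) gives a constant $c''\in(0,1]$ with
$$\Theta_{t+1}\ge\Theta_t+c''\sigma_t^0\min\{1,\Theta_t/\eta\}.$$
During the window $[1,2)$, $\Theta$ either reaches $\eta$ or grows by a factor of at least $e^{c''/(16\eta)}$. So it reaches $\eta$ whenever $\delta\ge e^{-c''/(16\eta)}$ and $\eta\le c'$. During the window $[2,3)$, the term $\chi\Sigma^+$ then gains at least $c''/8$.

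At this point $\Sigma^-\le\eta\le c''/16$. A final induction in (11) gives $\Delta_t\ge c''/16$ for all $t$ with $\tau_t\ge3$. This proves (a).

**Step 5 (from the gap to stability).** Let $\varphi(\mathcal D)$ be the expectation of $\Delta_T$ clipped to $[-c,c]$, with $c$ from (a). It depends only on the counts $(n_0,n_1,n_2)$ of the three transitions.

Start from $n_1=n_2=\lfloor n/3\rfloor$, where $\varphi=0$ by symmetry. Change $m_*=\lceil n\delta_*/2\rceil$ copies of $z^1$ into $z^2$, one at a time. For small $\eta_0$ we have $\delta_*\le1/20$, so all these datasets and their neighbors have frequencies at least $1/4$. By (a), the final value of $\varphi$ is at least $0.8c$.

Some step therefore changes $\varphi$ by at least $0.8c/m_*$. At that dataset, a uniform index and replacement produce this change of counts with probability at least $1/12$. Since $|\Delta_T-\Delta_T'|\le\sqrt2\|\theta_T-\theta_T'\|$ and $1/m_*\ge\min\{1,1/(n\delta_*)\}$, part (b) follows.

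For (c), $n_1+n_2$ is even and lies in $[0.6n,0.7n]$ with probability bounded below. Given this sum, $n_1=n_2$ with probability at least $c/\sqrt n$, by the central binomial estimate. On such a dataset the full-batch gap is zero. Changing one $z^1$ into $z^2$ gives $\delta=2/n\ge\delta_*$. The run is deterministic, so (a) makes the new gap at least $c$. ∎

### A.4 Proof of Theorem 3

Initially $h=0$ on $\mathcal X$. When $h=0$ and $\kappa\beta^2=1$, formula (1) shows that a sample changes both $Q(x)$ and $\beta\zeta(x)$ by $\alpha_t\epsilon(z)/B$, and changes nothing else. So $h$ remains zero, and $\epsilon(z)=r(x)+\beta V_Q(s')-Q(x)$. This is the soft Q-learning update. It takes convex combinations, so $\|Q_t\|_\infty\le\bar Q$.

The difference $d=Q_t-Q_t'$ vanishes outside $\mathcal X$. Put
$$p=\frac{\log(4/\mu_{\min})}{1-\beta},\qquad \|d\|_*=\Big(\sum_{x\in\mathcal X}\frac{|d(x)|^p}{\mu(x)}\Big)^{1/p}\ge\|d\|_\infty.$$
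Let $\tilde Q$ be the update of $Q_t'$ using the batch from $\mathcal D$. Let $\sigma_x$ be $\alpha_t$ times the fraction of that batch starting at $x$. Then
$$|Q_{t+1}-\tilde Q|(x)\le(1-\sigma_x)|d(x)|+\sigma_x\beta\|d\|_\infty.$$
Use convexity of the $p$-th power, $\mathbb E_t\sigma_x=\alpha_t\mu(x)$ and $|\mathcal X|\beta^p\le1/4$. This gives
$$\mathbb E_t\|Q_{t+1}-\tilde Q\|_*^p\le\|d\|_*^p-\frac{\alpha_t}2\sum_x|d(x)|^p\le\Big(1-\frac{\alpha_t\mu_{\min}}2\Big)\|d\|_*^p.$$
With $m$ as in Appendix A.1, we also have $\|\tilde Q-Q_{t+1}'\|_*\le4\bar Q\mu_{\min}^{-1/p}\alpha_tm\le11\bar Q\alpha_tm$. By Jensen's inequality,
$$\mathbb E\|d_{t+1}\|_*\le\Big(1-\frac{\alpha_t\mu_{\min}}{2p}\Big)\mathbb E\|d_t\|_*+\frac{11\bar Q\alpha_t}n.$$
Induction from $d_0=0$ gives $\mathbb E\|d_t\|_*\le22\bar Qp/(\mu_{\min}n)$. ∎

## B Further discussions

**Conditions for tables.** Let $\mathcal S$ be finite. Condition (C2) holds on every ball. The columns of $A$ indexed by $\mathcal X$ form the matrix $\operatorname{diag}(\sqrt\mu)(\beta\tilde P-I)$, with $\tilde P$ substochastic. Since $\|(I-\beta\tilde P)^{-1}\|_\infty\le1/(1-\beta)$ and $|\mathcal X|\le1/\mu_{\min}$,
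$$AA^\top\succeq(1-\beta)^2\mu_{\min}^2I.$$
Also $ZZ^\top\succeq\beta^2\mu_{\min}I$ and $\|M\|\le\beta$. For $\kappa\ge2/\mu_{\min}$, condition (C3) therefore holds everywhere with $\lambda=\min\{\beta^2,(1-\beta)^2\mu_{\min}^2\}$. Finally, $\|N\|\le3+\kappa$ everywhere, so the radius in Proposition 8 can be fixed independently of $n$ and $\eta$.

**Conditions for networks.** On a finite MDP, $A,M,Z$ are the tabular matrices multiplied by the network Jacobians. Suppose both tangent kernels are bounded below on $\Omega^+$, with the kernel of $Q_w$ taken over all of $\mathcal S\times\mathcal A$. Since $\|M\|\le K$, condition (C3) then holds for all $\kappa$ above a threshold independent of $\eta$. Liu et al. (2022) study such kernel bounds for wide smooth networks.

## C Related Works

**Bellman residual minimization.** The cancellation in $H+H^\top$ is the matrix form of the cancellation behind the potential of Kang and Jang (2025). Lee and Yang (2026) study stationary points of control BRM when the loss includes every pair. Xiao et al. (2022) characterize the solutions selected in overparameterized linear policy evaluation. Antos et al. (2008) relate the minimizer of the corrected loss to least-squares temporal-difference learning. Theorem 3 identifies the iterates themselves.

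**Algorithmic stability.** The uniform PL bounds of Charles and Papailiopoulos (2018) assume that one selected minimizer is the projection of the other onto the solution set. They note that this generally fails with infinitely many minimizers. They also separate SGD from gradient descent, using an example with several local minima, while their PL bounds treat the two alike. Theorems 1 and 2 give a separation within the PL class. Lei et al. (2021) study stability for minimax problems. The time-uniform $O(1/n)$ bounds of Zhu et al. (2023) listed in Table 1 rely on ergodicity, which is unavailable when the limit depends on the path.

**Origins of the techniques.** Conditioning on the first use of the replaced sample is due to Hardt et al. (2016). Separating motion along a solution manifold from motion toward it follows Katzenberger (1991) and Li et al. (2022). Proposition 8 is in the spirit of Oymak and Soltanolkotabi (2019). Replacing the sup norm by a smooth norm, as in Appendix A.4, follows Chen et al. (2020).
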